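# Inverse Risk-Sensitive Reinforcement Learning Without a Parametric Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many demonstrations are needed to learn the behavior of a risk-sensitive agent in a known Markov decision process when its value function has no assumed parametric form. The agent applies the value function to its temporal differences and follows a Boltzmann policy with inverse temperature $\beta$. For large processes of size $S$ and effective horizon $H$, the minimax total variation error after $N$ demonstrations is, up to universal constants,
$$\min\{1,(\beta\,\Phi\log S/N)^{1/3}\}.$$
Here $\Phi=H^3$ if the value function is only known to be increasing, $\Phi=H^2$ if it has the S-shape of prospect theory, and $\Phi=H\log H$ if it is concave. Maximum likelihood attains all three rates. The matching lower bounds come from three explicit examples.

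## I. Introduction

Systems that set prices, give advice, or share control with people have to predict their choices under uncertainty. These choices depend on how gains and losses are perceived, and the perception varies from person to person [1].

Risk-sensitive reinforcement learning describes this perception by a *value function* applied to temporal differences [2], [3]. The *forward* problem is to compute the behavior that a value function induces. Ratliff and Mazumdar [4] introduced the corresponding *inverse* problem. They choose a parametric family of value functions and fit it to demonstrations by maximum likelihood.

Their experiments show that the wrong family can give a noticeably worse fit. Their sample complexity bound treats each state separately, so it says nothing about states that were never observed. This suggests a question. What does it cost to choose no family at all, and to let the value function be any increasing function?

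The usual theory of monotone regression does not answer it. The unknown function is used again at every step of the Bellman recursion, and arbitrarily small changes in its values can change behavior substantially.

We answer the question up to universal constants, with three conclusions.

- Monotonicity alone gives generalization to unobserved states. The sample size need only grow with the logarithm of the size of the Markov decision process (MDP).
- This logarithm is necessary, although the unknown is a single function of one variable.
- The two standard shape assumptions do not improve the exponent of $N$. They reduce the dependence on the horizon, from $H^3$ to $H^2$ for prospect theory and to $H\log H$ for convex risk measures.

Section II describes the agent. Section III states the main theorem and the two entropy results behind it. Section IV constructs the extremal examples. Section V compares our results with earlier work, and Section VI discusses their scope. The proofs of the theorems are in the Appendix.

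## II. Risk-Sensitive Reinforcement Learning

We use the model of [3], [4]. Throughout, $\|\cdot\|$ is the supremum norm, logarithms are natural unless marked, and $c,C$ denote positive universal constants.

### A. Markov Decision Process

The state space $X$ and the action sets $A(x)$ are finite. Each pair $(x,a)$ determines the joint law of a reward $r\in[-1,1]$ and a successor $x'$. We fix a discount factor $\gamma\in[0.9,1)$ and put $H=1/(1-\gamma)\ge10$.

An MDP has *precision* $b\ge2$ if each of these laws is finitely supported and its probabilities have a common denominator at most $2^b$. It has *size at most* $S$ if it has precision $S$ and at most $S$ state–action pairs. The reward values may be arbitrary real numbers in $[-1,1]$.

### B. Value Functions

A value function is a continuous, strictly increasing map $v:\mathbb R\to\mathbb R$ with $v(0)=0$. We consider three classes and attach a number $\Phi$ to each.

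| Class $\mathcal F$ | Restriction on $v$ | $\Phi$ |
|---|---|---|
| $\mathcal F_{\rm inc}$ | none | $H^3$ |
| $\mathcal F_{\rm pt}$ | concave on $[0,\infty)$, convex on $(-\infty,0]$ | $H^2$ |
| $\mathcal F_{\rm cav}$ | concave on $\mathbb R$ | $H\log H$ |

The class $\mathcal F_{\rm pt}$ contains the prospect functions with exponents at most one, including those with infinite slope at zero. The functions in $\mathcal F_{\rm cav}$ generate convex shortfall risk measures [5], among them the entropic one.

### C. Valuation Functions

The *valuation* $\mathcal V_v(Y)$ of a bounded random variable $Y$ is the unique root $z$ of
$$\mathbb E\,v(Y-z)=0.\tag{1}$$
Thus $\mathcal V_v(Y)\ge z$ if and only if $\mathbb E\,v(Y-z)\ge0$. The valuation is monotone, commutes with adding constants, and is unchanged when $v$ is multiplied by a positive number. Define
$$(T_vQ)(x,a)=\mathcal V_v\big(r+\gamma\max\nolimits_{a'}Q(x',a')\big).\tag{2}$$
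This map is monotone, and $T_v(Q+s)=T_vQ+\gamma s$ for constants $s$. Hence it is a $\gamma$-contraction, and its fixed point $Q_v$ satisfies $\|Q_v\|\le H$. Iteration gives
$$T_vQ\ge Q-s\ \Longrightarrow\ Q_v\ge Q-sH,\qquad \|Q_v-Q\|\le H\|T_vQ-Q\|.\tag{3}$$
The agent follows $\pi_v=\pi_{Q_v}$, where
$$\pi_Q(a|x)=\frac{\exp(\beta Q(x,a))}{\sum_{a'\in A(x)}\exp(\beta Q(x,a'))}.\tag{4}$$
A nonzero acceptance level in (1) can be removed by recentering $v$. This shifts $Q_v$ by a constant and leaves the policy unchanged.

We compare value functions by moving their argument, which requires no bound on their slopes.

**Lemma 1.** *Let $0<\lambda\le1$, $s\ge0$ and $\kappa>0$. If two value functions satisfy $\bar v(\lambda y+s)\ge\kappa v(y)$ for all $|y|\le2H$, then*
$$Q_{\bar v}\ge Q_v-\big(s+2(1-\lambda)\big)H.$$

*Proof.* The temporal difference $y=r+\gamma\max_{a'}Q_v(x',a')-Q_v(x,a)$ satisfies $|y|\le2H$ and $\mathbb E\,v(y)=0$. Hence $\mathbb E\,\bar v(\lambda y+s)\ge0$. The temporal difference of $\lambda Q_v$ is $\lambda y+(1-\lambda)r\ge\lambda y-(1-\lambda)$. Therefore $T_{\bar v}(\lambda Q_v)\ge\lambda Q_v-(s+1-\lambda)$. Now apply (3) and use $\lambda Q_v\ge Q_v-(1-\lambda)H$. ∎

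## III. Nonparametric Inverse Reinforcement Learning

### A. The Estimation Problem

The learner knows the MDP, $\gamma$, $\beta$ and a class $\mathcal F$ containing $v$. It observes $N$ independent pairs with $x_t\sim\mu$ and $a_t\sim\pi_v(\cdot|x_t)$. The error of a policy $\hat\pi$ is
$$\operatorname{err}(\hat\pi,v)=\sum_x\mu(x)\,{\rm TV}\big(\hat\pi(\cdot|x),\pi_v(\cdot|x)\big).$$
We keep the likelihood loss of [4],
$$\ell(v)=-\sum_{t=1}^N\log\pi_v(a_t|x_t),$$
but minimize it over all of $\mathcal F$. A *maximum likelihood estimate* is any $\hat v\in\mathcal F$ with $\ell(\hat v)\le\inf_{\mathcal F}\ell+1$.

**Theorem 1 (Minimax Rate).** *Let $\mathcal F$ be one of the three classes. Suppose that $\beta H\ge1$ and $S\ge(\beta H^2N)^C$, and put*
$$\rho=\min\Big\{1,\Big(\frac{\beta\,\Phi\log S}{N}\Big)^{1/3}\Big\}.$$

*(a) In every MDP of size at most $S$, for every $\mu$ and every $v\in\mathcal F$, every maximum likelihood estimate satisfies $\mathbb E\operatorname{err}(\pi_{\hat v},v)\le C\rho$.*

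*(b) There are an MDP of size at most $S$ and a distribution $\mu$ for which every estimator satisfies $\sup_{v\in\mathcal F}\mathbb E\operatorname{err}(\hat\pi,v)\ge c\rho$. The MDP has deterministic rewards and at most two actions per state.*

*(c) In the setting of (a), let the states instead be generated by any nonanticipating rule, such as the agent's own trajectory. There are predictors $\hat\pi_t$, each using only the first $t-1$ pairs, with*
$$\frac1N\sum_{t=1}^N\mathbb E\,{\rm TV}\big(\hat\pi_t(\cdot|x_t),\pi_v(\cdot|x_t)\big)\le C\rho.$$

The proof is in Appendix C. In large MDPs, a small error $\alpha$ therefore takes $\Theta(\beta\Phi\alpha^{-3}\log S)$ demonstrations.

**Remark 1.** The upper bounds apply to smaller MDPs after increasing $S$ to $(\beta H^2N)^C$. For $\mathcal F_{\rm inc}$ this is unnecessary, and so is the assumption on precision. In that case (a) and (c) hold, with $\log(eS)$ in place of $\log S$, for every MDP with at most $S$ state–action pairs.

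### B. Complexity of the Action-Value Functions

Fix an MDP, and let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $\{Q_v:v\in\mathcal F\}$.

**Theorem 2 (Entropy).** *Let $0<\varepsilon\le H$, and suppose the MDP has at most $S$ state–action pairs. In (b) and (c), suppose also that it has precision $b$.*

*(a) For $\mathcal F_{\rm inc}$, $\ \log\mathcal N(\varepsilon)\le128\,H^3\varepsilon^{-1}\log(eS)$.*

*(b) For $\mathcal F_{\rm pt}$, $\ \log\mathcal N(\varepsilon)\le CH^2\varepsilon^{-1}\log(bH^2/\varepsilon)+\log S$.*

*(c) For $\mathcal F_{\rm cav}$, $\ \log\mathcal N(\varepsilon)\le C(H\log H)\,\varepsilon^{-1}\log(bH^2/\varepsilon)$.*

We give the proof in Appendix A and outline it here. Temporal differences range over an interval of length $4H$, and errors accumulate for about $H$ steps. So $v$ matters at about $H^2/\varepsilon$ points. Each of about $H$ rounds of value iteration can read new digits of these values, which explains (a).

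For an S-shaped function, rough values suffice except for one real parameter, in which $Q_v$ is almost monotone. For a concave function, the grid can moreover be made geometric.

The next result shows that each horizon dependence is attained.

**Theorem 3 (Shattering).** *There is a universal $c_0>0$ with the following property. Let $\mathcal F$ be one of the three classes, $0<\varepsilon\le c_0H$ and $S\ge(H^3/\varepsilon)^8$. Then some MDP of size at most $S$, with deterministic rewards and at most two actions per state, has*
$$n\ge c_0\,\Phi\,\varepsilon^{-1}\log S$$
*states $\mathsf d_1,\dots,\mathsf d_n$ as follows. For each $\sigma\in\{0,1\}^n$ there is a $v\in\mathcal F$ whose gaps $\Delta_k=Q_v(\mathsf d_k,1)-Q_v(\mathsf d_k,0)$ satisfy*
$$|\Delta_k|\le\varepsilon/10\ \text{ if }\sigma_k=0,\qquad \varepsilon/2\le\Delta_k\le2\varepsilon\ \text{ if }\sigma_k=1.$$

We construct these MDPs next and verify their properties in Appendix B.

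## IV. Examples

Each example stores digits in the heights of $v$ on short intervals of losses, which we call *windows*. A *test state* compares one such height with a known weight. One of its successors, the *probe*, has a value that moves together with the value of the test state. The temporal difference between them therefore stays inside the window while the value of the test state changes by about $\varepsilon$.

### A. Common Setup

Take $c_0$ small, and let $m$ be the largest power of two not exceeding $S^{1/8}$. Each example specifies integers $d,L\ge1$ and $2d$ windows $I_i$, $i\in\mathcal I$, with midpoints $y_i$. Split $\mathcal I$ into $d$ pairs $\{i,\bar\imath\}$. The value function depends on digits
$$h_{ij}\in\{0,\dots,m-1\},\qquad h_{\bar\imath j}=m-1-h_{ij}\qquad(i\in\mathcal I,\ 1\le j\le L).$$
These carry $n=dL\log_2m$ free bits. The MDP does not depend on them.

For $|s|\le\gamma H$, the *outcome* $s$ means a transition to an absorbing state with reward $s/(\gamma H)$, whose discounted value is $s$. A *lottery* is an action specified by unnormalized weights on successors. The *safe action* leads to the outcome $0$. Rewards are zero unless stated otherwise. Put
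$$\varepsilon_j=\gamma^j\varepsilon,\qquad\eta=\varepsilon/(100H).$$

We give every state a target value $W$. Absorbing states have their true values as targets. For $i\in\mathcal I$, $j\le L$ and $0\le l<m$, we introduce the following states.

1. The test state $\mathsf t_{ijl}$ offers the safe action and a lottery. The lottery puts weight $1$ on a probe $\mathsf p_{ijl}$ and a weight $\tau$ on the outcome $\varepsilon_j$. The probe, $\tau$ and any further successors are given below. The target is $\varepsilon_j\mathbf 1\{h_{ij}<l\}$.

2. The state $\mathsf o_{ijl}$ offers deterministic moves to $\mathsf t_{ijl}$ and to $\mathsf t_{\bar\imath,j,m-1-l}$. Its target is $\gamma\varepsilon_j\mathbf 1\{h_{ij}\ne l\}$.

3. For one $i$ from each pair and $1\le k\le\log_2m$, the decision state $\mathsf d_{ijk}$ offers the safe action $0$ and a lottery $1$. The lottery puts weight $1$ on each of the $m/2$ states $\mathsf o_{ijl}$ for which the $k$th bit of $l$ is zero. In Examples B and C it also puts weight $m/2-1$ on the outcome $0$. The target is $\gamma^2\varepsilon_j$ times the $k$th bit of $h_{ij}$.

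We write $R=dm\lceil H\rceil$, and we drop the index $j$ from $h_{ij}$ when $L=1$.

### B. S-Shaped Value Functions

Let
$$L=1,\qquad\delta=8\varepsilon/H,\qquad d=\lfloor H/(28\delta)\rfloor,\qquad \xi=2^{-2R}.$$
Put $I_i=[(2i-1)\delta,2i\delta]$ for $1\le i\le3d$. We use $\mathcal I=\{d+1,\dots,3d\}$ and set $h_i=0$ for $i\le d$. Note that $\varepsilon\le2d\delta$ and $(6d+1)\delta\le H/4$.

Let $f_\infty=1+1/m$ and $f=f_\infty-u$. The function $u$ is linear between multiples of $\delta$ and is determined by three conditions:

- $u(0)=1/m$;
- $u=4^{-(mi+h_i)}$ at the left end of $I_i$, and half of this at the right end;
- $u=0$ on $[(6d+1)\delta,\infty)$.

The value of $u$ at least halves from each knot to the next. Hence $u$ is convex, and $f$ is concave and nondecreasing. For small $s>0$ and $y\ge0$, define
$$v_s(y)=\min\{1+\xi y,\ y/s\},\qquad v_s(-y)=-\min\{f(y),\ y/s\}-sy.\tag{5}$$
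Then $v_s\in\mathcal F_{\rm pt}$. The test weight is
$$\tau=f_\infty-\tfrac32\,4^{-(mi+l)}.$$

Let $q=\lceil y_i/\gamma\rceil$. The probe $\mathsf p$ of a test state $\mathsf t$ has a single action, with reward $q-y_i/\gamma\in[0,1)$. It puts weight $f_\infty$ on $\mathsf t$ and weight $1+\xi q$ on the outcome $-\gamma H$. Its target is
$$W(\mathsf p)=\gamma W(\mathsf t)-y_i/\gamma.\tag{6}$$
This example stores one digit in each of about $H^2/\varepsilon$ windows.

### C. Increasing Value Functions

Keep $\delta,d,\xi$ and the windows of Example B, and let $L=\lfloor H/10\rfloor$. Now take $f=1$ on $[0,2d\delta]$, take $f=f_\infty=3d+1$ on $[(6d+1)\delta,\infty)$, and set
$$f=i+\sum_{j=1}^Lh_{ij}m^{-j}+\tfrac12m^{-L}\quad\text{on }I_i,\ i\in\mathcal I.\tag{7}$$
Interpolate linearly in between. Define $v_s\in\mathcal F_{\rm inc}$ by (5), and define the probes as in Example B with the new $f_\infty$.

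To read digit $j$, a test state has to subtract the earlier digits. For this purpose, the lottery at $\mathsf t_{ijl}$ also puts weight $\frac12m^{-j'}$ on each $\mathsf t_{\bar\imath j'l'}$ with $j'<j$ and $0\le l'<m$. These weights have total
$$\omega_j=\tfrac12\sum_{j'<j}m^{1-j'}\le1.$$
The test weight is $\tau=i+\omega_j+lm^{-j}$. Each window now stores about $H$ digits.

### D. Concave Value Functions

Here the probe of a loss $y$ takes about $y$ steps to return, so the window at $y$ needs width about $y\varepsilon/H$. Let
$$L=1,\qquad\theta=32\varepsilon/H,\qquad d=\lfloor\log(H/4)/(4\theta)\rfloor,\qquad\Gamma=\lceil mH/\eta\rceil.$$
For $i\in\mathcal I=\{1,\dots,2d\}$, put $I_i=[e^{(2i-2)\theta},e^{(2i-1)\theta}]\subset[1,H/4]$.

Let $f(0)=0$. Let $f$ equal $\Gamma^{3(mi+h_i)}$ at the left end of $I_i$ and $\Gamma$ times this at the right end. Interpolate linearly and continue the last slope. For $y\ge0$ set
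$$v(y)=y,\qquad v(-y)=-f(y).$$
The slope of the piece of $f$ ending at a knot $y$ lies in $[f(y)/(2H),f(y)/\theta]$. Successive knot values grow by a factor of at least $\Gamma\ge2H/\theta$. So the slopes increase, and the first is at least $\Gamma$. Hence $v\in\mathcal F_{\rm cav}$.

The test weight is $\tau=\Gamma^{3(mi+l)-1}$. The probe $\mathsf p$ starts a deterministic path of $q=\lceil2y_i\rceil$ states leading back to its test state $\mathsf t$. Each has reward $-y_i/(\gamma H(1-\gamma^q))$. This reward lies in $[-1,0]$, because $1-\gamma^q\ge1-e^{-2y_i/H}\ge3y_i/(2H)$. The targets along the path are defined by the Bellman equation, so that
$$\gamma W(\mathsf p)=\gamma^{q+1}W(\mathsf t)-y_i.\tag{8}$$

## V. Related Work

The closest work is [4], from which we take the model, the loss and the error criterion. Its bound at a state with $n_x$ observations is of order $n_x^{-1/2}$ plus a training error. Theorem 1 has no training error term and applies when almost all states are unobserved. It also covers the non-Lipschitz prospect functions excluded from the gradient theorems of [4].

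Other approaches learn different objects. Singh et al. [6] infer coherent risk measures by semi- and nonparametric methods. Lazzati and Metelli [7] give finite-sample guarantees for utilities applied once to the total return. Cheng, Coache and Jaimungal [8] obtain rates for eliciting a static spectral risk measure by designed questions, and prove identifiability in a dynamic setting. Basu and Echenique [9] study the VC dimension of static decision theories. We are not aware of an earlier minimax rate for a nonparametric risk attitude that is applied recursively.

For risk-neutral agents with linear rewards, Schlaginhaufen and Kamgarpour [10] prove fast parametric rates. Foster, Block and Misra [11] and Belomestny et al. [12] bound the error of likelihood methods in terms of covering numbers of a policy class. Our contribution is to determine those covering numbers for the present model. The passage from entropy to risk is standard [13]–[15].

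Several techniques are borrowed. Counting sign patterns layer by layer and extracting digits from real parameters come from the study of the VC dimension of neural networks [16], [17]. Replacing a real vector by a bounded integer vector with the same signs on small integer forms is classical; see [18] for an algorithmic version.

## VI. Discussion

In univariate regression, concavity improves the error from $N^{-1/3}$ to $N^{-2/5}$ [19]. Theorem 1 shows that no such improvement holds uniformly for risk-sensitive agents. Shape information instead saves one or almost two powers of the horizon.

The lower bounds use extreme slopes and finely tuned probabilities, and some such feature is necessary. If all slopes lie in $[1,\Lambda]$, Lemma 1 gives $\|Q_v-Q_{\bar v}\|\le H\sup_{|y|\le2H}|v(y)-\bar v(y)|$. The entropy is then $O(\Lambda H^2/\varepsilon)$, independently of $S$.

Our results concern prediction of behavior with known rewards and transitions. They do not assert that $v$ itself is identifiable, and we do not claim that the estimators can be computed efficiently.

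## Appendix

### A. Proof of Theorem 2

For an integer $k\ge1$, let $\delta=H/k$, and let $\lfloor\cdot\rfloor_\delta$ denote rounding down to $\delta\mathbb Z$. For $\|Q\|\le H$, put $Y=r+\gamma\max_{a'}Q(x',a')\in[-H,H]$ and define
$$(T_{v,k}Q)(x,a)=\big\lfloor\mathcal V_v(\lfloor Y\rfloor_\delta)\big\rfloor_\delta.$$
Then $\|T_{v,k}Q\|\le H$ and
$$T_{v,k}Q\le T_vQ\le T_{v,k}Q+2\delta.\tag{9}$$
Moreover, $(T_{v,k}Q)(x,a)$ is the largest $z\in\delta\mathbb Z\cap[-H,H]$ such that
$$\mathbb E\,v(\lfloor Y\rfloor_\delta-z)\ge0.\tag{10}$$
For fixed $Q$, the left side of (10) is a linear form in the $4k$ numbers $v(j\delta)$, $0<|j|\le2k$.

*Proof of Theorem 2.a.* For fixed $Q$ there are at most $S(2k+1)\le4kS$ tests (10). Homogeneous halfspaces in $\mathbb R^D$ have VC dimension $D$, so by Sauer's lemma they induce at most $(eM/D)^D$ patterns on $M\ge D$ points. Hence $T_{v,k}Q$ takes at most $(eS)^{4k}$ values as $v$ varies.

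Let $K=8H^2/\varepsilon$, and let $t_0$ be the least integer with $K\gamma^{t_0/2}<1$. For $0\le t<t_0$, put $k_t=\lceil K\gamma^{t/2}\rceil\le2K\gamma^{t/2}$. Define
$$\tilde Q_v=T_{v,k_0}T_{v,k_1}\cdots T_{v,k_{t_0-1}}0.$$
By (9), the contraction property and $\sum_t\gamma^{t/2}\le2H$,
$$\|\tilde Q_v-Q_v\|\le\sum_{t<t_0}\gamma^t\frac{2H}{k_t}+\gamma^{t_0}H\le\frac{4H^2}{K}+\frac H{K^2}\le\varepsilon.$$
Counting one application at a time, $\tilde Q_v$ takes at most $(eS)^{4\sum_tk_t}\le(eS)^{16KH}$ values. ∎

For the other two parts, fix
$$k=\lceil4H^2/\varepsilon\rceil,\qquad\delta=H/k,\qquad J=3k,\qquad U=(2^b+1)^{2J}.$$
Thus $\delta H\le\varepsilon/4$ and $\log U\le2Jb$. Call a value function *integral* if it is linear between consecutive points of $\delta\mathbb Z$ and its values at $j\delta$, $|j|\le J$, are integers of modulus at most $U$.

**Lemma 2.** *Let $\mathcal F$ be $\mathcal F_{\rm pt}$ or $\mathcal F_{\rm cav}$. For each $v\in\mathcal F$ there is an integral $\bar v\in\mathcal F$ with $\|Q_v-Q_{\bar v}\|\le\varepsilon/2$.*

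*Proof.* Let $u=(v(j\delta))_{0<|j|\le J}$, and let $p$ range over the integer vectors with $\|p\|_1\le2^b$. Consider the polyhedron of all $\bar u\in\mathbb R^{2J}$ such that
$$p\cdot\bar u\ge1\ \text{ whenever }p\cdot u>0,\qquad p\cdot\bar u=0\ \text{ whenever }p\cdot u=0.$$
It contains a large multiple of $u$. It contains no line, because each coordinate is bounded on one side. So it has a vertex.

By Cramer's rule, a positive multiple of this vertex has entries that are, up to sign, determinants of integer matrices whose rows have $\ell_1$ norm at most $2^b+1$. This multiple is an integer vector bounded by $U$, and it has the same sign as $u$ on every form $p$.

Let $\bar v$ interpolate this vector linearly, with $\bar v(0)=0$ and the two outer slopes continued. First and second differences are among the forms, so $\bar v\in\mathcal F$. The forms in (10) are among them after clearing denominators, so $T_{\bar v,k}=T_{v,k}$. By (9), $\|T_{\bar v}Q_v-Q_v\|\le2\delta$, and (3) completes the proof. ∎

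It remains to cover the functions $Q_v$ with $v$ integral by balls of radius $\varepsilon/2$.

*Proof of Theorem 2.b.* Rescale an integral $v$ so that $v(3H)=1$. For $0\le j\le J$, put
$$g_j^+=v(3H)-v(j\delta),\qquad g_j^-=v(-j\delta)-v(-3H).$$
For $j<J$ these numbers lie in $[1/U,U]$. Both sequences are convex and vanish at $J$. Hence
$$g^\pm_{j+1}\le(1-1/J)\,g_j^\pm\le e^{-1/J}g_j^\pm.$$
Let the *code* of $v$ consist of the integers $\lfloor J\log g_j^\pm\rfloor$, $j<J$. There are at most $(2J\log U+2)^{2J}$ codes.

Suppose that $v$ and $\bar v$ have the same code and that $v(-3H)\le\bar v(-3H)$. Then $\bar g_{j+1}^+\le g_j^+$ and $g_{j+1}^-\le\bar g_j^-$. These inequalities give $v(j\delta)\le\bar v((j+1)\delta)$ for $-J\le j<J$. By interpolation, $v(y)\le\bar v(y+\delta)$ for $|y|\le2H$. Lemma 1 yields
$$Q_v\le Q_{\bar v}+\varepsilon/4.\tag{11}$$

Now let $v_1,\dots,v_p$ share a code, with the $Q_{v_i}$ at pairwise distances greater than $\varepsilon/2$. Order them by increasing $v_i(-3H)$. Let $M_i$ be the coordinatewise maximum of $Q_{v_1},\dots,Q_{v_i}$.

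By (11), $M_i\le Q_{v_i}+\varepsilon/4$. Also by (11), no coordinate falls by more than $\varepsilon/4$ from $Q_{v_i}$ to $Q_{v_{i+1}}$. So some coordinate rises by more than $\varepsilon/2$, and there $M_{i+1}>M_i+\varepsilon/4$. The coordinate sum of $M_i$ stays in $[-SH,SH]$, so $p\le1+8SH/\varepsilon$.

A maximal separated family is a cover. Therefore
$$\mathcal N(\varepsilon)\le(2J\log U+2)^{2J}(1+8SH/\varepsilon),$$
and the claim follows from $J\le15H^2/\varepsilon$. ∎

*Proof of Theorem 2.c.* Put $\theta=\varepsilon/(6H)$, $\lambda=e^{-\theta}$ and $\nu=\theta/(4H)$. Consider the nonzero points of $\delta\mathbb Z\cap[-2,2]$ and the points $\pm e^{i\theta}$ for integers $0\le i\le\theta^{-1}\log(2H)$. There are $O(\varepsilon^{-1}H\log H)$ of them. At each, an integral $v$ has $1\le|v|\le U$.

Let the code of $v$ list $\lfloor\nu^{-1}\log|v|\rfloor$ at these points. The logarithm of the number of codes satisfies the stated bound. It suffices to show that equal codes imply $\|Q_v-Q_{\bar v}\|\le\varepsilon/2$.

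For equal codes, $e^{-\nu}\le\bar v/v\le e^\nu$ at the listed points. By interpolation, this also holds on $[-1,1]\setminus\{0\}$. Consequently, for each $0<|y|\le2H$, it holds at some point between $\lambda y$ and $y$. By concavity, $v(y)/y$ and $\bar v(y)/y$ are nonincreasing. Comparing them at that point gives
$$\bar v(\lambda y)\ge\lambda e^{-\nu}v(y)\quad(y>0),\qquad\bar v(\lambda y)\ge\lambda e^{\nu}v(y)\quad(y<0).$$
For $-2H\le y<0$ we have $\theta\ge2\nu|\lambda y|$. Concavity and $\bar v(\lambda y)<0$ then give
$$\bar v(\lambda y+\theta)\ge\bar v\big((1-2\nu)\lambda y\big)\ge(1-2\nu)\bar v(\lambda y)\ge e^{-2\nu}\bar v(\lambda y).$$
Thus $\bar v(\lambda y+\theta)\ge\lambda e^{-\nu}v(y)$ for all $|y|\le2H$. Lemma 1 gives $Q_{\bar v}\ge Q_v-3\theta H=Q_v-\varepsilon/2$. The reverse inequality follows by symmetry. ∎

### B. Proof of Theorem 3

We show in each example that
$$\Big|\max_a\mathcal V_v\big(r+\gamma W(x')\big)-W(x)\Big|\le\eta\quad\text{for every state }x.\tag{12}$$

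We first check that this suffices. By contraction, (12) gives $\|\max_aQ_v(\cdot,a)-W\|\le\eta H$. At a decision state $\mathsf d$ all successors have nonnegative targets, so the lottery attains the maximum in (12). Hence
$$Q_v(\mathsf d,0)=0,\qquad|Q_v(\mathsf d,1)-W(\mathsf d)|\le\eta+\gamma\eta H=\varepsilon/100.$$
Since $L\le H/10$, we have $0.7\varepsilon\le\gamma^2\varepsilon_j\le\varepsilon$. The gaps are therefore as required, with $\sigma$ the string of free bits of $h$.

The left side of (12) is zero at absorbing states, at the states $\mathsf o_{ijl}$, and along the paths of Example D. For a lottery at any other state, write
$$F(z)=\sum_{x'}{\rm weight}(x')\,v\big(r+\gamma W(x')-z\big).$$
It is enough to prove
$$F(W(x)-\eta)>0>F(W(x)+\eta).\tag{13}$$
At a test state with target $0$ only the second inequality is needed, because the safe action has value $0$.

*Examples B and C.* As $s\downarrow0$, the function $v_s$ converges pointwise to the function $w$ given by
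$$w(0)=0,\qquad w(y)=1+\xi y,\qquad w(-y)=-f(y)\qquad(y>0).$$
There are finitely many strict inequalities (13). We may therefore verify them for $w$ and then choose $s$ small.

*Probes.* By (6), the two temporal differences at $z=W(\mathsf p)$ are $q\ge1$ and $q-\gamma H-\gamma W(\mathsf t)$. Since $q\le H/3.6+1$, the second is at most $-H/2$. As $f=f_\infty$ beyond $H/4$,
$$F(W(\mathsf p)\mp\eta)=f_\infty\big(1+\xi(q\pm\eta)\big)-(1+\xi q)f_\infty=\pm f_\infty\xi\eta.$$

*Test states.* If $h_{ij}<l$, the second inequality of (13) is immediate. At $z=\varepsilon_j+\eta$, the probe and the outcome $\varepsilon_j$ contribute at most $-(1+\tau)$. Example B has no other terms. In Example C the other terms total less than $2$, while $\tau\ge2$.

It remains to find the sign of $F(z)$, where $z=\varepsilon_j-\eta$ if $h_{ij}<l$ and $z=\eta$ otherwise. In both cases $0<z<\varepsilon_j$. The loss at the probe is
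$$z-\gamma W(\mathsf p)=y_i+(1-\gamma^2)W(\mathsf t)\pm\eta.$$
This lies in $I_i$, because $(1-\gamma^2)\varepsilon\le\delta/4$ and $\eta=\delta/800$.

Let $F_0$ denote $F(z)$ with the terms containing $\xi$ omitted. The total weight is at most $7d$, so
$$|F(z)-F_0|\le7dH\xi<2^{-R}.$$

In Example B, $F_0=u(y)-\frac32\,4^{-(mi+l)}$ for some $y\in I_i$. This is at least $\frac12\,4^{-(mi+l)}$ if $h_i<l$, and at most $-\frac12\,4^{-(mi+l)}$ otherwise.

In Example C, fix $j'<j$. Exactly $h_{ij'}$ of the $m$ states $\mathsf t_{\bar\imath j'l'}$ have a positive target. Their discounted target is $\gamma\varepsilon_{j'}\ge\varepsilon_j>z$, so each contributes its weight to $F_0$. Each of the others contributes minus its weight, since $f(z)=1$. Over all $j'<j$, these states contribute $\sum_{j'<j}h_{ij'}m^{-j'}-\omega_j$. Adding $\tau$ and subtracting (7) gives
$$F_0=(l-h_{ij})m^{-j}-\Big(\sum_{j'>j}h_{ij'}m^{-j'}+\tfrac12m^{-L}\Big).$$
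The bracket lies in $[\frac12m^{-L},\,m^{-j}-\frac12m^{-L}]$. So $F_0\ge\frac12m^{-L}$ if $h_{ij}<l$, and $F_0\le-\frac12m^{-L}$ otherwise.

In both examples $|F_0|\ge2^{-R}$, so $F(z)$ has the required sign.

*Decision states.* On $[0,\varepsilon]$ we have $1\le f\le1+1/m$. If the bit is one, all $m/2$ successors $\mathsf o_{ijl}$ have discounted target $W(\mathsf d)$. Then $F(W(\mathsf d)+\eta)<0$ and
$$F(W(\mathsf d)-\eta)\ge m/2-(m/2-1)(1+1/m)>0.$$
If the bit is zero, one of these successors has target $0$. Then $F(-\eta)>0$ and
$$F(\eta)\le(m/2-1)(1+\xi\varepsilon)-m/2<0.$$

*Example D.* At a test state, suppose $|z-W(\mathsf t)|\le\eta$. By (8) and $q+1\le4y_i$, the loss at the probe differs from $y_i$ by at most
$$4y_i\varepsilon/H+\eta\le y_i\theta/4\le y_i\tanh(\theta/2).$$
The last quantity is the half-width of $I_i$, so the loss lies in $I_i$.

If $h_i<l$, then $f\le\tau/\Gamma$ on $I_i$. Hence $F(\varepsilon_1-\eta)\ge\tau\eta-\tau/\Gamma>0$, while both terms of $F(\varepsilon_1+\eta)$ are negative. If $h_i\ge l$, then $f\ge\tau\Gamma$ on $I_i$, and $F(\eta)\le\tau\varepsilon-\tau\Gamma<0$.

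At a decision state with bit one, all successors have discounted target $W(\mathsf d)$, and (13) is immediate. With bit zero, $F(-\eta)>0$ and $F(\eta)\le m\varepsilon-\Gamma\eta<0$. This completes the proof of (12).

*Size and number of bits.* Each MDP has $O(R)$ state–action pairs. In Examples B and C, the weights of each lottery are multiples of $2^{-2R}$ with sum at most $2^R$. In Example D they are integers at most $\Gamma^{9dm}$, and $\Gamma=O(R)$. The size is thus $O(R^2)$.

Since $d\le H^2/\varepsilon$, we have $R\le2mH^3/\varepsilon\le2S^{1/4}$. Also $S\ge(100/c_0)^8$. So the size is at most $S$ when $c_0$ is small. Finally, in each example $dL\ge c\Phi/\varepsilon$ and $\log_2m\ge c\log S$, with $c$ independent of small $c_0$. This gives the bound on $n$. ∎

### C. Proof of Theorem 1

Put $K=\beta\Phi\log S\ge1$. Then $\rho\ge N^{-1/3}$ and $K\ge N\rho^3$. In parts (a) and (c) we may assume $\rho<1$, so that $K=N\rho^3$.

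For a class of densities, let $\mathcal H(u)$ be the logarithm of the least number of brackets $[p_-,p_+]$ with $\|\sqrt{p_+}-\sqrt{p_-}\|_2\le u$ that cover the class. We use the following result.

**Theorem 4 (Wong and Shen [13, Theorem 1]).** *There are universal constants $c_1,\dots,c_4>0$ with the following property. Let $Z_1,\dots,Z_N$ be independent with density $p_0$, and suppose that*
$$\int_{t^2/2^8}^{\sqrt2\,t}\mathcal H^{1/2}(u/c_3)\,du\le c_4\sqrt N\,t^2.$$
*Then, with probability at least $1-4e^{-c_2Nt^2}$, every $p$ in the class with $\|\sqrt p-\sqrt{p_0}\|_2\ge t$ satisfies $\prod_i p(Z_i)/p_0(Z_i)<e^{-c_1Nt^2}$.*

*Proof of Theorem 1.a.* Consider the densities $p_v(x,a)=\mu(x)\pi_v(a|x)$. If $\|Q-Q_v\|\le\varepsilon\le1/\beta$, then (4) gives
$$e^{-2\beta\varepsilon}\pi_Q\le\pi_v\le e^{2\beta\varepsilon}\pi_Q.$$
The resulting bracket has size $e^{\beta\varepsilon}-e^{-\beta\varepsilon}\le3\beta\varepsilon$. Hence $\mathcal H(u)\le\log\mathcal N(\min\{u,3\}/(3\beta))$.

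Let $\rho\le t\le\sqrt2$. On the range of integration in Theorem 4 we have $1/(2^8N)\le u\le2$. By the assumption on $S$, the factors $\log(eS)$ and $\log(bH^2/\varepsilon)$ in Theorem 2 are then $O(\log S)$. So $\mathcal H(u/c_3)\le CK/u$, and the integral is at most $C\sqrt{N\rho^3t}$.

The hypothesis of Theorem 4 thus holds whenever $A\rho\le t\le\sqrt2$, for a large universal $A$. Since $N\rho^2\ge1$, we may also assume $c_1Nt^2\ge1$ there. The likelihood ratio of $\hat v$ to $v$ is at least $e^{-1}$. Therefore
$$\Pr\big(\|\sqrt{p_{\hat v}}-\sqrt{p_v}\|_2\ge t\big)\le4e^{-c_2t^2/\rho^2}\qquad(t\ge A\rho),$$
the case $t>\sqrt2$ being trivial. Integrate over $t$ and use $\operatorname{err}(\pi_{\hat v},v)\le\|\sqrt{p_{\hat v}}-\sqrt{p_v}\|_2$. ∎

*Proof of Theorem 1.b.* Take $\varepsilon=\alpha\rho/\beta$ for a small universal $\alpha\le c_0$. Then $\varepsilon\le c_0H$ and $H^3/\varepsilon\le(\beta H^2N)^2/\alpha$. Since $\beta H^2N\ge10$, Theorem 3 applies if the exponent $C$ is large enough. It gives
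$$n\ge\frac{c_0K}{\alpha\rho}\ge\frac{c_0}{\alpha}\max\{1,N\rho^2\}$$
decision states. Let $\mu$ be uniform on them.

By the Varshamov–Gilbert bound [15], there are at least $2^{n/8}$ strings $\sigma$ at pairwise Hamming distance at least $n/8$. Consider the corresponding agents. At $\mathsf d_k$, the probability of action $1$ is the logistic function of $\beta\Delta_k\in[-1,1]$, and its slope there is at least $1/6$. Any two of these policies are therefore at $\mu$-averaged total variation distance at least $\alpha\rho/120$.

Two Bernoulli laws whose logits differ by $s$ have Kullback–Leibler divergence at most $s^2/8$. So the divergence between any two of the sample laws is at most $N\alpha^2\rho^2$. By Fano's inequality, every rule for identifying $\sigma$ fails for some $\sigma$ with probability at least
$$1-\frac{N\alpha^2\rho^2+\log2}{(n/8)\log2}\ge\frac12,$$
provided $\alpha$ is small. Apply this to the rule that selects the policy nearest to $\hat\pi$. The worst-case expected error is at least $\alpha\rho/480$. ∎

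*Proof of Theorem 1.c.* We use the mixture argument of [14]. Take a minimal cover at radius $\varepsilon=\rho/\beta$, so that $\log\mathcal N(\varepsilon)\le CN\rho^2$ by Theorem 2. Put the uniform prior on the policies $\pi_Q$ of its centers, and let $\hat\pi_t$ be the posterior mean policy after $t-1$ observations. For a center $Q$ within $\varepsilon$ of $Q_v$,
$$\prod_t\hat\pi_t(a_t|x_t)\ge\mathcal N(\varepsilon)^{-1}\prod_t\pi_Q(a_t|x_t).$$
Hoeffding's lemma gives ${\rm KL}(\pi_v(\cdot|x)\,\|\,\pi_Q(\cdot|x))\le\rho^2/2$ at every state. Taking logarithms and expectations,
$$\sum_t\mathbb E\,{\rm KL}\big(\pi_v(\cdot|x_t)\,\|\,\hat\pi_t(\cdot|x_t)\big)\le\log\mathcal N(\varepsilon)+N\rho^2/2\le CN\rho^2.$$
The claim follows from the inequalities of Pinsker and Jensen. ∎

## References

[1] D. Kahneman and A. Tversky, "Prospect theory: An analysis of decision under risk," *Econometrica*, vol. 47, pp. 263–291, 1979.

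[2] O. Mihatsch and R. Neuneier, "Risk-sensitive reinforcement learning," *Machine Learning*, vol. 49, pp. 267–290, 2002.

[3] Y. Shen, M. J. Tobia, T. Sommer, and K. Obermayer, "Risk-sensitive reinforcement learning," *Neural Computation*, vol. 26, pp. 1298–1328, 2014.

[4] L. J. Ratliff and E. Mazumdar, "Inverse risk-sensitive reinforcement learning," arXiv:1703.09842, 2017.

[5] H. Föllmer and A. Schied, "Convex measures of risk and trading constraints," *Finance and Stochastics*, vol. 6, pp. 429–447, 2002.

[6] S. Singh, J. Lacotte, A. Majumdar, and M. Pavone, "Risk-sensitive inverse reinforcement learning via semi- and non-parametric methods," arXiv:1711.10055, 2017.

[7] F. Lazzati and A. M. Metelli, "Learning utilities from demonstrations in Markov decision processes," in *Proc. ICML*, 2025.

[8] Z. Cheng, A. Coache, and S. Jaimungal, "Eliciting risk aversion with inverse reinforcement learning via interactive questioning," arXiv:2308.08427, 2023.

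[9] P. Basu and F. Echenique, "On the falsifiability and learnability of decision theories," *Theoretical Economics*, vol. 15, 2020.

[10] A. Schlaginhaufen and M. Kamgarpour, "Fast rates for inverse reinforcement learning," arXiv:2605.14599, 2026.

[11] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," in *Proc. NeurIPS*, 2024.

[12] D. Belomestny, A. Naumov, A. Rubtsov, and S. Samsonov, "Statistical analysis of inverse entropy-regularized reinforcement learning," arXiv:2512.06956, 2025.

[13] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Annals of Statistics*, vol. 23, pp. 339–362, 1995.

[14] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, vol. 27, pp. 1564–1599, 1999.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

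[16] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, pp. 2159–2173, 1998.

[17] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Machine Learning Research*, vol. 20, no. 63, 2019.

[18] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, pp. 49–65, 1987.

[19] A. Guntuboyina and B. Sen, "Nonparametric shape-restricted regression," *Statistical Science*, vol. 33, pp. 568–594, 2018.
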